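# On the Irreducible Fairness Error in Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo et al. bound the largest gap in expected loss among $k$ demographic groups by a statistical term, an optimization term, and an irreducible term, which is the smallest gap attained in the model class. They attribute the limits of fairness to feature shift between groups, but prove only upper bounds. We determine how large feature shift can force the irreducible term to be when the groups share one label rule and classifiers make hard decisions. For arbitrary feature densities, the best class of VC dimension $d$ has a worst-case irreducible error equal, up to a factor depending only on $d$, to the $L^1$ distance of the densities from the nearest $d$-dimensional affine space. For many high-dimensional normal groups with mean and covariance shift $\rho$, the error is $\rho\,2^{-\Theta(d)}$. In fixed dimension it has order $\rho^r$ for an integer $r$ that we compute. For distinct normal groups it vanishes exactly when $d\ge k-1$. ReLU networks with $W$ parameters have the rate $\rho\,2^{-\Theta(W^2)}$, yet need $\Theta(k)$ parameters to reach zero.

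## 1 Introduction

A classifier used in screening or diagnosis should not err more often on one demographic group than on another. A common measure of this disparity is the fairness error $\Delta(f)$, the largest difference between the expected losses of two groups [1], [2]. More data and better optimization remove part of this error. It matters in practice how much remains, and whether a larger model would remove it.

Luo et al. [1] give two kinds of guarantee. Their Theorems 3.4 and 3.14 compare a learned model with the irreducible error $\Delta(f^*)=\min_{f\in\mathcal F}\Delta(f)$. Their Lemma 3.16 and Theorem 3.19 bound loss differences between normal groups linearly in the shift $\|\mu_i-\mu_j\|_2+\|\Sigma_i-\Sigma_j\|_F^{1/2}$. They conclude that such shifts are a fundamental obstacle to fairness.

That conclusion requires a lower bound on $\Delta(f^*)$. Exhibiting one unfair classifier is not enough, because every member of the class must be unfair on the same task.

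This work proves such a lower bound for every class of bounded VC dimension (Theorem 3.6) and constructs classes that match it (Theorems 3.7 and 3.8). Our contributions are the following.

- **Arbitrary groups.** We characterize the irreducible error by the Kolmogorov widths of the feature densities. On every instance, this determines the VC dimension needed for a target error up to a universal factor and an additive $O(\log k)$. The VC dimension needed for zero error is determined exactly (Corollary 3.9).
- **Normal groups.** In $\mathbb R^p$, linear dependence on the shift cannot be improved when $d<\min\{p,k-1\}$. For larger $d$ it can, and we find the exact exponent. In high dimension, the optimal coefficient of the shift is $2^{-\Theta(d)}$ (Theorem 3.11).
- **Deep networks.** For ReLU networks with $W$ parameters, that coefficient is $2^{-\Theta(W^2)}$, but only $\Theta(W)$ groups can be equalized exactly (Theorem 4.2).

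Section 2 reviews related work. Section 3 proves the results for general classes, Section 4 treats networks, and Section 5 concludes. The paper is theoretical and reports no experiments. Table 1 lists the notation.

**Table 1. Notation**

| Symbol | Description |
|---|---|
| $k$, $p$ | Number of groups and feature dimension |
| $P=(P_1,\dots,P_k)$ | Feature densities on $\mathbb R^p$ |
| $\eta$ | Label rule shared by the groups |
| $R_i(f)$, $\Delta_\eta(f)$ | Risk on group $i$ and fairness error |
| $\mathrm{Irr}_d(P)$ | Irreducible error at VC dimension $d$ |
| $w_j(P)$ | Width of order $j$ |
| $\varphi$ | Standard normal density |
| $\operatorname{sgn}$ | Sign, with $\operatorname{sgn}0=1$ |
| $c,C$ | Positive constants, universal unless subscripted |

## 2 Related Work

### 2.1 Fairness in Learning

Standard methods meet parity constraints by randomizing their predictions [3]–[5]. Cotter et al. [6] use hashing to turn randomized classifiers into deterministic ones with similar rates. Than [7] identifies capacity as a source of disparity: a class that cannot fit one subgroup faces a trade-off between fairness and accuracy. Smola and Smola [8] study the part of the difference between two groups that finitely many fairness criteria miss.

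Our question differs from these in that the class is arbitrary and may be designed for the given groups. The classifier may also give up all accuracy. We bound the disparity that survives even then.

### 2.2 Theoretical Foundations

For nonatomic distributions, randomization can be eliminated when capacity is unlimited [9]. The closest classical result to ours is the Hobby–Rice theorem [10], by which $j$ cuts of a line suffice to balance $j$ integrable functions. The number of cuts is known to be optimal; see also [11]. That lower bound concerns step functions and specially chosen measures. Ours applies to every VC class and every tuple of densities, and is quantitative. Maiorov and Ratsaby [12] compare classes of bounded pseudo-dimension with linear widths for a different problem, the approximation of functions.

Several of our tools are borrowed. Combining a net with a small-ball estimate follows the embedding argument of Hunt and Kaloshin [13]. We use Haussler's packing bound [14], Lewis's change of density [15], and greedy selection as in reduced basis methods [16]. Our constructions combine [10] with the orthogonality argument of statistical query bounds [17] and Telgarsky's tent maps [18].

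The additional difficulty in our lower bound is that the adversary cannot choose an arbitrary linear map. It controls one bounded scalar function, the label rule, through which it must move all the group losses independently.

## 3 Main Results

We first define the irreducible error and the widths (Definitions 3.1 and 3.2). We then prove the lower bound (Theorem 3.6) and the upper bound (Theorem 3.7), combine them (Theorem 3.8), and specialize to normal groups (Theorem 3.11).

**Definition 3.1 (Irreducible Fairness Error).** Group $i\in\{1,\dots,k\}$, where $k\ge2$, has feature density $P_i$ on $\mathbb R^p$. Labels lie in $\{\pm1\}$. A *label rule* is a measurable function $\eta:\mathbb R^p\to[-1,1]$, and $\mathbb E[y\mid x]=\eta(x)$ in every group. A measurable classifier $f:\mathbb R^p\to\{\pm1\}$ has 0-1 risk $R_i(f)=\frac12-\frac12\int f\eta P_i$ and fairness error

$$\Delta_\eta(f)=\max_{i,l}|R_i(f)-R_l(f)|=\frac12\max_{i,l}\Big|\int f\eta\,(P_i-P_l)\Big|. \tag{1}$$

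For a nonempty class $\mathcal F$ and an integer $d\ge1$, put

$$\mathrm{Irr}(\mathcal F,P)=\sup_\eta\inf_{f\in\mathcal F}\Delta_\eta(f),\qquad \mathrm{Irr}_d(P)=\inf_{\mathrm{VC}(\mathcal F)\le d}\mathrm{Irr}(\mathcal F,P).$$

The infimum over $f$ is the term $\Delta(f^*)$ of [1]. Since the label rule is shared, feature shift is the only source of disparity. Hard decisions are essential to the question, because a coin flip has risk $1/2$ on every group.

**Definition 3.2 (Widths and Independent Groups).** The width $w_j(P)$ is the infimum of $\max_i\|U_i\|_1$ over all decompositions

$$P_i=Q+V_i+U_i,\qquad Q\in L^1,\quad V_i\in\mathcal V,\tag{2}$$

where $\mathcal V\subset L^1$ is a linear space of dimension at most $j$. Groups $i_0,\dots,i_m$ are *$\beta$-independent* if

$$\Big\|\sum_{a=1}^m c_a(P_{i_a}-P_{i_0})\Big\|_1\ge\beta\sum_{a=1}^m|c_a|\qquad\text{for all real }c_1,\dots,c_m.$$

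**Definition 3.3 (Entropy Type).** An $\epsilon$-net of $\mathcal F$ under a probability measure $\nu$ is a subset of $\mathcal F$ containing, for each $f\in\mathcal F$, some $f'$ with $\nu(f\ne f')\le\epsilon$. The class has *type $(A,d)$*, where $A\ge1$ and $d\ge1$ is an integer, if it has an $\epsilon$-net of size at most $A\epsilon^{-d}$ for every $\nu$ and every $\epsilon\in(0,1]$.

Haussler [14] proved that an $\epsilon$-separated subset of a class of VC dimension at most $d$ has at most $e(d+1)(2e/\epsilon)^d$ members. Such a class therefore has type $(32^d,d)$.

**Lemma 3.4 (Selection of Independent Groups).** If $w=w_{m-1}(P)>0$, then some $m+1$ groups are $2^{-m}w$-independent.

*Proof.* Set $i_0=1$ and $\mathcal V_0=\{0\}$. For $a=1,\dots,m$, choose $v_a=P_{i_a}-P_1$ with the largest $L^1$ distance $\delta_a$ from $\mathcal V_{a-1}$, and put $\mathcal V_a=\operatorname{span}(v_1,\dots,v_a)$. Then $\delta_a\ge w_{a-1}(P)\ge w$.

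Let $v=\sum_a c_av_a$ and $t_a=\sum_{b\ge a}|c_b|$. Every $v_b$ is within distance $\delta_a$ of $\mathcal V_{a-1}$, so

$$\|v\|_1\ge\operatorname{dist}(v,\mathcal V_{a-1})\ge\delta_a(|c_a|-t_{a+1}).$$

Hence $t_a\le2t_{a+1}+\|v\|_1/w$. Since $t_{m+1}=0$, we get $t_1\le2^m\|v\|_1/w$. ∎

**Lemma 3.5 (Isotropic Basis [15]).** Every $m$-dimensional subspace of $L^1$ has a basis $v=(v_1,\dots,v_m)$ such that $q=\|v\|_2$ is a probability density and $u=v/q$ satisfies $\int uu^\top q=I/m$. We set $u=0$ where $q=0$.

*Proof.* Start from any basis $v^0$. The map $T\mapsto\int\|Tv^0\|_2$ is a norm on $m\times m$ matrices, so it attains its minimum on $\{\det T=1\}$. Let $v=Tv^0$ for a minimizer $T$. For every traceless $B$, differentiating $\int\|e^{tB}v\|_2$ at $t=0$ gives $\int u^\top Bu\,q=0$. Thus $\int uu^\top q$ is a multiple of $I$. Rescale so that $\int q=1$ and take traces. ∎

**Theorem 3.6 (Lower Bound for Every Model Class).** Let $\mathcal F$ have type $(A,d)$. Suppose that $m+1$ groups are $\beta$-independent, where $m>d$ and $\beta>0$, and put $\kappa=m/(m-d)$. For every label rule $\eta_0$ and every $\gamma\in(0,1]$, there is a label rule $\eta_1$ such that $\eta=(1-\gamma)\eta_0+\gamma\eta_1$ satisfies

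$$\Delta_\eta(f)\ge\frac\beta2\left(\frac{\gamma}{12mA^2(8\kappa)^d}\right)^{2\kappa}\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Apply Lemma 3.5 to the span of the $m$ differences $P_{i_a}-P_{i_0}$. Let $\nu$ be the measure with density $q$, and set

$$\tau=\frac{\gamma}{12mA^2(8\kappa)^d},\qquad\epsilon=\tau^{2\kappa}.$$

*Step 1: a random label rule.* Let $\phi_1,\dots,\phi_N$ be a $1/(8\kappa)$-net of $\mathcal F$ under $\nu$, with $N\le A(8\kappa)^d$. Draw $g_1,\dots,g_N$ independently and uniformly from the Euclidean unit ball $B^m$. Define

$$\eta_1(x)=\frac1N\sum_{a=1}^N\phi_a(x)\langle g_a,u(x)\rangle,\qquad \Phi(f)=\int f\eta\,u\,d\nu\in\mathbb R^m.$$

Since $\|u\|_2\le1$, we have $|\eta_1|\le1$ and

$$\|\Phi(f)-\Phi(f')\|_2\le2\nu(f\ne f').\tag{3}$$

*Step 2: one classifier.* Fix $f\in\mathcal F$ and choose $a$ with $\nu(f\ne\phi_a)\le1/(8\kappa)$. Condition on all $g_b$ with $b\ne a$. Then, for a fixed vector $z$,

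$$\Phi(f)=z+\frac{\gamma}{mN}Mg_a,\qquad M=m\int f\phi_a\,uu^\top d\nu=I-2m\int_{f\ne\phi_a}uu^\top d\nu.$$

The matrix $I-M$ is positive semidefinite, with trace at most $2m/(8\kappa)=(m-d)/4$. At most $(m-d)/2$ of its eigenvalues exceed $1/2$. Hence $M$ has at least $\ell=\lceil(m+d)/2\rceil$ eigenvalues that are at least $1/2$. Let $E$ be the span of $\ell$ corresponding orthonormal eigenvectors.

If $\|\Phi(f)\|_2\le3\epsilon$, then the orthogonal projection of $g_a$ onto $E$ lies in a fixed ball of radius $t=6mN\epsilon/\gamma$. We have $B^\ell\times B^{m-\ell}\subset\sqrt2B^m$ and $\ell>m/2$. Therefore

$$\Pr\big[\|\Phi(f)\|_2\le3\epsilon\big]\le t^\ell\,\frac{\operatorname{vol}(B^\ell)\operatorname{vol}(B^{m-\ell})}{\operatorname{vol}(B^m)}\le2^{m/2}t^\ell<(2t)^\ell.$$

*Step 3: all classifiers.* Take an $\epsilon$-net of size at most $A\epsilon^{-d}$. The probability that some member has $\|\Phi\|_2\le3\epsilon$ is less than

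$$A\epsilon^{-d}(12mN\epsilon/\gamma)^\ell\le\epsilon^{\ell-d}\tau^{-\ell}=\tau^{2\kappa(\ell-d)-\ell}\le1.$$

The last step uses $2\kappa(\ell-d)\ge m\ge\ell$. Fix an outcome in which no member of the net has this property. By (3), $\|\Phi(f)\|_2>\epsilon$ for every $f\in\mathcal F$.

*Step 4: return to the groups.* Given $f$, let $\theta=\Phi(f)/\|\Phi(f)\|_2$. The function $\langle\theta,u\rangle q$ has $L^1$ norm at most one and lies in the span of the differences. It therefore equals $\sum_a c_a(P_{i_a}-P_{i_0})$ with $\sum_a|c_a|\le1/\beta$. By (1),

$$\epsilon<\|\Phi(f)\|_2=\sum_a c_a\int f\eta\,(P_{i_a}-P_{i_0})\le\frac{2\Delta_\eta(f)}\beta.\qquad∎$$

**Remark.** Hard tasks occur near every task. If $\eta_0\in\mathcal F$, the class still contains a classifier with risk at most $\gamma$ on each group. Label noise is not needed either. The set $\{fP_i\}$ is totally bounded in $L^1$, and $\{\pm1\}$-valued functions are weak-$*$ dense in the unit ball of $L^\infty$. So $\eta$ can be replaced by a deterministic rule while changing all risks by an arbitrarily small amount.

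For the upper bound, let $\mathcal S_j$ consist of the step functions

$$x\mapsto\prod_{a=1}^j\operatorname{sgn}(t_a-x_1),\qquad t_a\in\mathbb R\cup\{+\infty\}.$$

Its VC dimension is at most $j$, since it cannot produce the pattern $-,+,-,\dots$ on $j+1$ points ordered by $x_1$. The Hobby–Rice theorem [10] states that any $j$ integrable functions on an interval are all orthogonal to some $\{\pm1\}$-valued function with at most $j$ sign changes. Integrating out $x_2,\dots,x_p$, changing variables, and flipping the sign if necessary gives:

**(HR)** For any $G_1,\dots,G_j\in L^1(\mathbb R^p)$, some $\psi\in\mathcal S_j$ has $\int\psi G_a=0$ for all $a$.

**Theorem 3.7 (Equalizing Classes).** Fix a decomposition (2) with $\dim\mathcal V\le j$.

(a) $\mathrm{Irr}(\mathcal S_j,P)\le\max_i\|U_i\|_1$.

(b) Suppose $U_i=h_iq$ for a probability density $q$, with $\int h_i^2q\le H^2$ for all $i$ and some $H>0$. If $j\le d/4$, then $\mathrm{Irr}_d(P)\le2He^{-d/16}$.

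*Proof.* If $\int f\eta V=0$ for all $V\in\mathcal V$, then (1) gives

$$\Delta_\eta(f)\le\max_i\Big|\int f\eta\,U_i\Big|.\tag{4}$$

By (HR), such an $f$ exists in $\mathcal S_j$. This proves (a).

For (b), let $N=\lfloor e^{d/8}\rfloor$ and $\phi_a(x)=\operatorname{sgn}\sin(2^a\pi Tx_1)$, with $T$ chosen below. Define

$$\mathcal F=\{\phi_a\psi:\ 1\le a\le N,\ \psi\in\mathcal S_j\}.$$

By Sauer's lemma and Hoeffding's inequality, the number of patterns of $\mathcal F$ on $n=d+1$ points is at most $N\sum_{i\le j}\binom ni\le N2^ne^{-n/8}<2^n$. Thus $\mathrm{VC}(\mathcal F)\le d$.

For $a\ne b$, the product $\phi_a\phi_b$ is a $1/T$-periodic function of $x_1$ with mean zero. For any $G\in L^1(\mathbb R)$, approximation by step functions shows that $\int_J\phi_a\phi_bG\to0$ as $T\to\infty$, uniformly over intervals $J$. Apply this to the $x_1$-marginals of the finitely many functions $h_ih_lq$. A product of two members of $\mathcal S_j$ is constant on each of at most $2j+1$ intervals. We can therefore fix $T$ so that

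$$\Big|\int\phi_a\phi_b\,\psi\psi'\,h_ih_l\,q\Big|\le\frac{H^2}N\tag{5}$$

for all $a\ne b$, all $i,l$, and all $\psi,\psi'\in\mathcal S_j$. This choice does not depend on the label rule.

Now fix $\eta$. For each $a$, (HR) gives $\psi_a\in\mathcal S_j$ such that $f_a=\phi_a\psi_a$ satisfies (4). Choose an index $i_a$ and a sign $\sigma_a$ attaining the maximum there. By Cauchy–Schwarz and (5),

$$\sum_{a=1}^N\Delta_\eta(f_a)\le\int\eta\sum_a\sigma_af_ah_{i_a}\,q\le\Big\|\sum_a\sigma_af_ah_{i_a}\Big\|_{L^2(q)}\le H\sqrt{2N}.$$

Some $f_a$ thus has $\Delta_\eta(f_a)\le H\sqrt{2/N}\le2He^{-d/16}$. ∎

**Remark.** Like $f^*$ in [1], these classifiers carry no accuracy guarantee. They can, however, switch between two accurate models $g$ and $g'$. Predicting $g$ where $f=1$ and $g'$ elsewhere gives risk $\frac12(R_i(g)+R_i(g'))-\frac12\int f\eta'P_i$, where $\eta'=\eta(g-g')/2$. Apply (HR) with $\eta'$ and the space $\mathcal V+\mathbb RQ$. Some $f\in\mathcal S_{j+1}$ then reproduces all $k$ risks of the even lottery between $g$ and $g'$ within $\frac12\max_i\|U_i\|_1$.

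**Theorem 3.8 (Characterization of the Irreducible Error).** For all feature densities $P$ and all $d\ge1$,

$$(2d)^{-Cd^2}\,w_d(P)\ \le\ \mathrm{Irr}_d(P)\ \le\ w_d(P),\tag{6}$$

$$2^{-Cd}\,w_{2d}(P)\ \le\ \mathrm{Irr}_d(P)\ \le\ 2\sqrt k\,e^{-d/16}\,w_{\lfloor d/4\rfloor}(P).\tag{7}$$

*Proof.* Each lower bound is trivial if its width is zero. Otherwise, combine Lemma 3.4 with Theorem 3.6, using $A=32^d$ and $\gamma=1$. For (6), take $m=d+1$, so that $\kappa=d+1$. For (7), take $m=2d$, so that $\kappa=2$, and use $w_{2d-1}\ge w_{2d}$.

The upper bound in (6) is Theorem 3.7(a). For (7), take a decomposition (2) with $j=\lfloor d/4\rfloor$ and put $w=\max_i\|U_i\|_1$. If $w=0$, Theorem 3.7(a) applies. Otherwise set $Z=\sum_i\|U_i\|_1\le kw$ and $q=\sum_i|U_i|/Z$. Then $h_i=U_i/q$ satisfies $|h_i|\le Z$, so $\int h_i^2q\le Z\|U_i\|_1\le kw^2$. Apply Theorem 3.7(b) and take the infimum over decompositions. ∎

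**Corollary 3.9 (Capacity Needed for Fairness).**

(a) $\mathrm{Irr}_d(P)=0$ if and only if the affine hull of $P_1,\dots,P_k$ has dimension at most $d$.

(b) For $\varepsilon>0$, let $d(\varepsilon)$ be the least $d\ge1$ with $\mathrm{Irr}_d(P)\le\varepsilon$. Put

$$D=\min_{j\ge0}\Big\{j+\ln\max\{1,w_j(P)/\varepsilon\}\Big\}.$$

Then $cD\le d(\varepsilon)\le C(D+\ln k)$.

*Proof.* If the affine dimension is at most $d$, then $w_d=0$ and (6) applies. Otherwise some $d+2$ groups are affinely independent. By compactness they are $\beta$-independent for some $\beta>0$, and Theorem 3.6 gives $\mathrm{Irr}_d(P)>0$.

If $\mathrm{Irr}_d(P)\le\varepsilon$, then (7) gives $w_{2d}\le2^{Cd}\varepsilon$, so $D=O(d)$. Conversely, let $j$ attain $D$ and take $d=\lceil16D+16\ln(2\sqrt k)\rceil$. Then $\lfloor d/4\rfloor\ge j$, and (7) gives $\mathrm{Irr}_d(P)\le e^{-D}w_j\le\varepsilon$. ∎

We now turn to normal groups. Luo et al. take $(x,y)$ to be jointly normal. Since our labels are binary, we place the assumption on the features and keep their measure of shift.

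**Assumption 3.10 (Normal Features with Bounded Shift).** Each $P_i$ is the density of $\mathcal N(\mu_i,I+S_i)$, where $\|\mu_i\|_2+\|S_i\|_F^{1/2}\le\rho$ and $0<\rho\le1/2$.

Under this assumption, a Gaussian integral shows that $h_i=P_i/\varphi-1$ satisfies

$$\int h_i^2\varphi=\det(I-S_i^2)^{-1/2}e^{\mu_i^\top(I-S_i)^{-1}\mu_i}-1\le e^{2\rho^2}-1\le4\rho^2.\tag{8}$$

In particular, every classifier has $\Delta_\eta(f)\le2\rho$. This is the analogue in our setting of the linear bound in [1].

**Theorem 3.11 (Optimal Dependence on the Shift).** Let $\Gamma_d$ be the supremum of $\mathrm{Irr}_d(P)$ over $k$ groups in $\mathbb R^p$ satisfying Assumption 3.10.

(a) If $d\ge k-1$, then $\Gamma_d=0$. If $d\le k-2$, then $\mathrm{Irr}_d(P)>0$ for every tuple of distinct normal densities.

(b) If $2d\le\min\{p,k-1\}$, then
$$2^{-Cd}\rho\le\Gamma_d\le4e^{-d/16}\rho.$$

(c) If $d\le k-2$, and $r$ is the least positive integer with $\binom{p+r}{p}\ge d+2$, then
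$$c_{d,p}\,\rho^r\le\Gamma_d\le C_{d,p}\,\rho^r.$$

*Proof.* (a) Distinct normal densities are linearly independent [19]. Apply Corollary 3.9(a).

(b) For the upper bound, use Theorem 3.7(b) with $Q=q=\varphi$, $j=0$ and $H=2\rho$.

For the lower bound, let $m\le\min\{p,k-1\}$. Take the groups $\varphi$ and $\varphi(\cdot-\rho e_a)$ for $a\le m$, and let any remaining groups be copies of $\varphi$. If $v=\sum_a c_a(\varphi(\cdot-\rho e_a)-\varphi)$, then for each $a$,

$$\|v\|_1\ge\Big|\int\operatorname{sgn}(x_a)\,v\Big|=|c_a|\Pr[|\mathcal N(0,1)|\le\rho]\ge\frac{\rho|c_a|}2.$$

These groups are thus $\rho/(2m)$-independent. Apply Theorem 3.6 with $m=2d$.

(c) *Upper bound.* Fix $i$ and put $\mu=\mu_i/\rho$ and $S=S_i/\rho^2$, so that $\|\mu\|_2,\|S\|_F\le1$. Let $G_t$ be the density of $\mathcal N(t\mu,I+t^2S)$. Then $G_0=\varphi$ and $G_\rho=P_i$. The Fourier transform of $G_t$ is

$$e^{-\|\xi\|_2^2/2}\exp\big(\mathrm it\langle\mu,\xi\rangle-t^2\xi^\top S\xi/2\big).$$

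The $j$th derivative of the second factor at $t=0$ is a homogeneous polynomial of degree $j$ in $\xi$. Hence the Taylor polynomial of $G_t$ of order $r-1$ lies in

$$\varphi+\operatorname{span}\{\partial^\alpha\varphi:1\le|\alpha|\le r-1\}.$$

This affine space does not depend on $i$. By the minimality of $r$, its dimension is at most $\binom{p+r-1}p-1\le d$.

For $t\le1/2$, the covariance of $G_t$ lies between $\frac34I$ and $\frac54I$. So $\partial_t^rG_t$ is $G_t$ times a polynomial whose degree and coefficients are bounded in terms of $r$ and $p$. Its $L^1$ norm is therefore at most $C_{d,p}$. Taylor's theorem gives $w_d(P)\le C_{d,p}\rho^r$, and (6) applies.

*Lower bound.* Choose distinct multi-indices $\alpha_0,\dots,\alpha_{d+1}$ with $|\alpha_a|\le r$. Take the groups $\varphi(\cdot-\rho\alpha_a/r)$, repeating one of them if $k>d+2$. For real $c_0,\dots,c_{d+1}$, set

$$v=\sum_a c_a\,\varphi(\cdot-\rho\alpha_a/r),\qquad G(\zeta)=\sum_a c_a\prod_{l=1}^p(1+\rho\zeta_l)^{\alpha_{a,l}}.$$

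The Fourier transform of $v$ at $\xi$ is $e^{-\|\xi\|_2^2/2}G(\zeta)$, where $\zeta_l=(e^{\mathrm i\rho\xi_l/r}-1)/\rho$. Thus $|G(\zeta)|\le e^{pr^2/2}\|v\|_1$ for $\xi\in\{0,\dots,r\}^p$.

These points $\zeta$ form a product grid. Each coordinate takes $r+1$ values of modulus at most one, at mutual distance at least $2/(\pi r)$. Lagrange interpolation in each variable bounds every coefficient of $G$ by $C_{d,p}\|v\|_1$.

Substituting $\zeta_l=(z_l-1)/\rho$ turns $G$ into $\sum_a c_az^{\alpha_a}$. Since $G$ has total degree at most $r$, we obtain $\sum_a|c_a|\le C_{d,p}\rho^{-r}\|v\|_1$. The groups are therefore $c_{d,p}\rho^r$-independent. Apply Theorem 3.6 with $m=d+1$. ∎

**Remark.** With enough groups, the irreducible error is linear in the shift exactly when $d<p$. It is quadratic for $p\le d<p(p+3)/2$, and the exponent keeps rising with $d$. Feature shift does force unfairness, as [1] asserts, but the forced amount decays at least exponentially with capacity.

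## 4 Loss-Equalizing Networks

An *architecture* is a directed acyclic graph of ReLU units with one linear output unit. It has a free weight on each edge and a free bias at each unit. Its classifiers are the signs of its outputs. Let $\mathrm{Irr}^{\rm net}_W(P)$ be the infimum of $\mathrm{Irr}(\mathcal F,P)$ over architectures with at most $W$ parameters.

**Lemma 4.1 (Entropy of Networks).** An architecture with at most $W$ parameters has type $(2^{CW^2},2W)$.

*Proof.* We combine standard arguments from [20] and [21]. Fix an input, a unit, and an on/off pattern for the hidden units. The pre-activation of that unit is then a polynomial of degree at most $W$ in the parameters. On $n$ inputs, the signs of at most $nW2^W$ such polynomials determine all outputs.

By Warren's bound, in the form given in [20], $s\ge W$ polynomials of degree at most $b$ in $W$ variables have at most $(8ebs/W)^W$ sign patterns. So the class has at most $(Kn)^W$ patterns on $n$ points, where $K=8eW2^W$.

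Suppose $N\ge2$ classifiers are pairwise more than $\epsilon$ apart under $\nu$. By a union bound, some $n=\lceil2\ln N/\epsilon\rceil\le4\ln N/\epsilon$ points distinguish them all. Using $\ln N\le2WN^{1/(2W)}$, we get

$$N\le(Kn)^W\le(8KW/\epsilon)^W\sqrt N.$$

Hence $N\le(8KW/\epsilon)^{2W}$. A maximal separated set is an $\epsilon$-net. ∎

**Theorem 4.2 (Irreducible Error of ReLU Networks).** Let $W\ge4$.

(a) For every $P$,
$$2^{-CW^2}w_{4W}(P)\le\mathrm{Irr}^{\rm net}_W(P)\le w_{\lfloor(W-4)/3\rfloor}(P).$$
For $k$ affinely independent groups, zero error requires $W>(k-1)/4$, and $W=3k+1$ suffices.

(b) If $4W\le\min\{p,k-1\}$, then, with the supremum taken under Assumption 3.10,
$$2^{-CW^2}\rho\le\sup_P\mathrm{Irr}^{\rm net}_W(P)\le C\sqrt k\,2^{-cW^2}\rho.$$

*Proof.* All the lower bounds follow from Lemma 4.1 and Theorem 3.6 with $d=2W$ and $m=4W$. In (a), take the groups supplied by Lemma 3.4, or any $m+1$ affinely independent groups. In (b), take those from the proof of Theorem 3.11(b).

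A member of $\mathcal S_j$ is, almost everywhere, the sign of a continuous piecewise linear function of $x_1$ with one kink between each pair of consecutive sign changes. One hidden layer with $j+1$ units and $3j+4$ parameters realizes all such functions. Theorem 3.7(a) gives the upper bounds in (a).

It remains to prove the upper bound in (b). We may assume $W\ge31$, since every classifier has $\Delta_\eta\le2\rho$. Let $s=\lfloor(W-11)/20\rfloor$, let $x'$ be the first $s$ coordinates of $x$, and define

$$\phi_\omega(x)=\operatorname{sgn}\cos(2\pi\langle\omega,x'\rangle),\qquad\omega\in\{1\}\times\{1,\dots,2^s\}^{s-1}.$$

*Choosing a frequency.* Distinct $\omega$ and $\omega'$ are linearly independent integer vectors. For uniform $x'$ on the torus $(\mathbb R/\mathbb Z)^s$, their two phases are therefore independent and uniform. So the $\phi_\omega$ are orthonormal on the torus.

Under $\varphi$, each coordinate modulo one has density at most $1+(2\pi)^{-1/2}<2$. It follows that $\|\sum_\omega b_\omega\phi_\omega\|_{L^2(\varphi)}^2\le2^s\sum_\omega b_\omega^2$. By duality and (8), every label rule satisfies

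$$\sum_{i=1}^k\sum_\omega\Big(\int\phi_\omega\eta h_i\varphi\Big)^2\le4k\,2^s\rho^2.$$

There are $2^{s(s-1)}$ frequencies, so one of them has

$$\max_i\Big|\int\phi_\omega\eta h_i\varphi\Big|\le2\rho\sqrt k\,2^{-s(s-2)/2}.\tag{9}$$

*Building the network.* Let $\Lambda(z)=2z_+-4(z-\frac12)_+$. On $[0,1]$, its $n$th iterate is $\Lambda^{\circ n}(z)=2\operatorname{dist}(2^{n-1}z,\mathbb Z)$. Define

$$f_\omega(x)=\operatorname{sgn}\Big(\tfrac12-\Lambda^{\circ(3s+2)}\big(\tfrac12+2^{-3s-1}\langle\omega,x'\rangle\big)\Big).$$

One architecture of width two realizes every $f_\omega$, using $2(s+1)+6(3s+1)+3=20s+11\le W$ parameters.

We have $f_\omega=\phi_\omega$ wherever $|\langle\omega,x'\rangle|\le2^{3s}$. Since $\|\omega\|_2\le2^{2s}$, the remaining set has $\varphi$-measure at most $2e^{-4^s/2}$. By Cauchy–Schwarz and (8), replacing $\phi_\omega$ by $f_\omega$ adds at most $6\rho e^{-4^s/4}$ to (9). Inequality (4), with $Q=\varphi$ and $\mathcal V=\{0\}$, now gives $\Delta_\eta(f_\omega)\le C\sqrt k\,2^{-cW^2}\rho$. ∎

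**Remark.** The rate in (b) is $\rho\,2^{-\Theta(W^2)}$ once $W\ge C\sqrt{\ln k}$. Deep networks with $W$ parameters can have VC dimension of order $W^2$ [22], and they match the best classes of that dimension in the rate of decay. Those classes can exactly equalize order $W^2$ affinely independent groups, whereas networks can equalize only order $W$.

## 5 Conclusion

We have determined the irreducible term in the fairness guarantees of Luo et al. for hard classifiers under feature shift. For arbitrary groups it is governed by the widths of their densities. For normal groups we obtained the exact power of the shift, the exponential rate of decay with capacity, and the exact VC dimension at which the error vanishes.

Two quantitative questions remain open. We have not identified the constants in the exponents. We also do not know whether the factor $(2d)^{-Cd^2}$ in (6) can be replaced by $2^{-Cd}$ without raising the order of the width, as (7) does.
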